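\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{cons}{Construction}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\Aut}{\mathcal{A}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Exh}{\mathsf{Exh}}
\newcommand{\Gain}{\mathsf{Gain}}
\newcommand{\Loss}{\mathsf{Loss}}
\newcommand{\Pay}{\mathsf{Payoff}}
\newcommand{\ini}{\mathit{in}}
\newcommand{\fin}{\mathit{fin}}
\newcommand{\test}{\mathsf{test}}
\newcommand{\sweep}{\mathsf{sweep}}
\newcommand{\drain}{\mathsf{drain}}
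\newcommand{\pspace}{\mathsf{PSPACE}}
\newcommand{\conexp}{\mathsf{coNEXPTIME}}
\newcommand{\ack}{\mathsf{ACKERMANN}}
\newcommand{\tower}{\mathsf{TOWER}}

\title{Verifying Subgame Perfection in Iterated Electric Boolean Games is Ackermann-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an iterated electric boolean game, players with LTL objectives pay for their actions out of private stocks of energy, and they all lose if one stock is overdrawn. Oualhadj and Troquard studied how to check that a finite memory profile is a Nash equilibrium. We show that checking subgame perfection is $\ack$-complete. The lower bound holds for profiles known to be Nash equilibria, in games with trivial objectives, one atom per player and unit costs. The problem is $\pspace$-complete when at most two players have nonzero costs, and $\conexp$-hard with three players. With four players, it is undecidable whether some endowment, of unrestricted total, makes one given profile subgame perfect and another one not.
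\end{abstract}

\section{Introduction}

We consider agents who interact forever and must pay for what they do. Given a plan for each agent, we ask how hard it is to check that the plans are rational after every history, including the histories that are not supposed to occur.

\paragraph{Electric boolean games}
Harrenstein, Turrini and Wooldridge~\cite{HTW} added costs and endowments to boolean games. Oualhadj and Troquard~\cite{OT} studied the iterated version with LTL objectives, which extends the games of~\cite{GHW}. They report that it is $\pspace$-complete to decide whether a finite memory profile is a Nash equilibrium, and they derive the same complexity for two problems of resource redistribution.\footnote{We do not rely on these upper bounds. For our comparisons it is enough that Nash equilibria can be verified in exponential space, and in polynomial space when the number of players is fixed (Remark~\ref{rem:nash}).} We determine how far such results extend to the standard refinement of Nash equilibrium, subgame perfection. A Nash equilibrium may contain promises that a player could not afford to keep.

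\begin{example}\label{ex:flat}
Lena and Omar share a flat. Every day, each of them either works and earns a coin, or goes out and spends one. All they want is that neither ever falls into debt. Omar plans to work every day. So does Lena, with one exception: from the second day on, if both have gone out on every day so far, she goes out again. Under these plans both work forever, which is a Nash equilibrium. Suppose, though, that Lena starts with three coins and Omar with five. After three days out together, her plan tells her to spend a coin she does not have, and she would do better to drop it. Had she started with more coins than Omar, no affordable history could have put her in this position.
\end{example}

\paragraph{Checking equilibria under energy constraints}
Brice, Raskin and van den Bogaard~\cite{BRB} study the checking of Nash and subgame-perfect equilibria in energy games on explicit graphs. There, a player's payoff depends only on her own energy, so one counter can be examined at a time. Gutierrez et al.~\cite{ERMG} study rational verification in reactive modules games where the available energy restricts the available actions. In an electric boolean game, every payoff depends on all the energy levels. To our knowledge, the complexity of checking subgame perfection in this model has not been determined before.

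\paragraph{Vector addition systems}
Several energy levels that must stay nonnegative form a vector addition system with states (VASS). Whether a deviation succeeds is a monotone question, since more energy never hurts, and Rackoff's method~\cite{Rackoff,Habermehl} answers it in exponential space. Subgame perfection also asks whether a player can be left with \emph{too little} energy for her plan. This leads to the reachability problem, which is $\ack$-complete~\cite{LS,CO21,Leroux}. Our general bounds are reductions to and from that problem. They use Hack's observation~\cite{Hack} that emptying one counter is as hard as reachability.

Our constructions for few players adapt two known ways of certifying zero tests: multiplication triples~\cite{CLLLM} and quadratic pairs~\cite{CO22}. The one for three players is a succinct counterpart of the NP-hardness of unary three-dimensional VASS~\cite{CCMOSW}, with truth values encoded by primes as in~\cite{SM}.

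\paragraph{Engineering equilibria}
In~\cite{HTW,OT}, an authority changes the endowments to construct a desirable equilibrium or to eliminate an undesirable one. We also consider an authority that wants to do both and is free to choose the total. For subgame perfection this is an inclusion problem between reachability sets. Inclusion is undecidable by a theorem of Rabin (see~\cite{Hack}), and Jan\v{c}ar~\cite{Jancar} proved this with five unbounded counters. We give a direct argument with four counters, for the special sets that arise from games.

\paragraph{Contributions}
Our main result is that subgame perfection of a pure finite memory profile is $\ack$-complete to check (Sec.~\ref{sec:spe}). So no primitive recursive algorithm exists, even for games without temporal objectives, and nine players rule out an elementary one. Polynomial space suffices when at most two players have nonzero costs. It does not suffice for three players, unless $\pspace=\mathsf{NEXPTIME}$.

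Construction and elimination by redistribution are $\ack$-complete as well (Sec.~\ref{sec:redis}). Choosing an endowment of unrestricted total that constructs one profile and eliminates another is undecidable with four players. The same question is decidable for Nash equilibria.

\section{Iterated Electric Boolean Games}

We recall the model of~\cite{OT}. Let $\TT=\{\bot,\top\}$.

\begin{definition}[Electric boolean game]
An \emph{electric boolean game} is a tuple $\BB=(N,A,\Phi,c,e)$. The players are $N=\{1,\dots,n\}$. The finite set $A$ of atoms is partitioned into $A_1,\dots,A_n$, and player $i$ controls $A_i$. The family $\Phi$ gives each player an LTL objective $\phi_i$ over $A$. The function $c:A\times\TT\to\ZZ$ gives the costs, and $e:N\to\NN$ is the endowment.
\end{definition}

A \emph{history} is a finite word over $\TT^A$, and a \emph{play} is an infinite one. A round with valuation $a$ costs player $i$ the amount $\sum_{p\in A_i}c(p,a(p))$. Her \emph{level} $\E_i(h)$ after a history $h$ is $e(i)$ minus her costs in all the rounds of $h$. A history or play is \emph{feasible} if all levels are nonnegative after each of its finite prefixes. It is \emph{feasible from $v$} if this holds with $v$ in place of $e$. A player has a \emph{battery} if one of her atoms has a nonzero cost. The levels of the other players never change.

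A \emph{strategy} of player $i$ maps histories to $\TT^{A_i}$, and a \emph{profile} $\sigma$ consists of one strategy per player. We write $\langle\sigma\rangle_h$ for the play that begins with $h$ and then follows $\sigma$. The profile is feasible if $\langle\sigma\rangle_\epsilon$ is. We set
\[
\Pay_i^h(\sigma)=
\begin{cases}
1&\text{if $\langle\sigma\rangle_h$ is feasible and satisfies $\phi_i$,}\\
0&\text{otherwise.}
\end{cases}
\]
For $h=\epsilon$ this is the payoff of~\cite{OT}.

\begin{definition}[Finite memory strategy]
A finite memory strategy of player $i$ is given by a finite set $M_i$ with an initial state, an update function $M_i\times\TT^A\to M_i$ and a choice function $M_i\to\TT^{A_i}$. It is \emph{constant} if $|M_i|=1$.
\end{definition}

Numbers are written in binary. Our results hold whether update functions are given by tables or by Boolean circuits.

Most of our lower bounds use one game for each number of players. In the \emph{plain game} $\BB_n$, player $i$ controls a single atom $p_i$, with $c(p_i,\top)=1$ and $c(p_i,\bot)=-1$, and her objective is $\top$. We say that she \emph{spends} or \emph{earns}, respectively. The endowment is specified separately.

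\begin{example}\label{ex:formal}
Example~\ref{ex:flat} takes place in $\BB_2$, with Lena as player~1. Player~2 always earns. Player~1 spends exactly after the nonempty histories in which both players have always spent.
\end{example}

\section{Subgame-Perfect Equilibria in Electric Boolean Games}\label{sec:spe}

\begin{definition}[Subgame-perfect equilibrium]
A history $h$ is a \emph{witness} against $\sigma$ if
$\Pay_i^h(\tau_i,\sigma_{-i})>\Pay_i^h(\sigma)$ for some player $i$ and some strategy $\tau_i$. The profile $\sigma$ is \emph{subgame perfect} if it is feasible and there is no witness against it.
\end{definition}

A Nash equilibrium in the sense of~\cite{OT} is a feasible profile against which $\epsilon$ is not a witness. Every witness is feasible, since all payoffs after an infeasible history are $0$.

\begin{definition}[Subgame-Perfect Equilibrium Membership]
The problem SPEM asks, given a game and a finite memory profile, whether the profile is subgame perfect.
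\end{definition}

In Example~\ref{ex:formal}, the only possible witness consists of $e(1)\ge1$ rounds in which both players spend. So the profile fails to be subgame perfect exactly when $1\le e(1)\le e(2)$.

We can now state the main theorems. We use the fast-growing classes $\mathbf F_3=\tower,\mathbf F_4,\dots$ and $\ack$ of~\cite{Schmitz}, with their usual reductions. These classes are closed under complement and under elementary reductions.

\begin{theorem}\label{th:main}
SPEM is $\ack$-complete. It is hard even for Nash equilibria of the plain games $\BB_n$ with zero endowment in which all strategies but one are constant. On these instances it is $\tower$-hard for $n=9$, and $\mathbf F_k$-hard for $n=2k+4$ and $k\ge3$. With a fixed number $d\ge3$ of batteries, SPEM is in $\mathbf F_d$.
\end{theorem}

\begin{theorem}\label{th:few}
With at most two batteries and any number of players, SPEM is $\pspace$-complete. With three players it is $\conexp$-hard, even if the objective of player~1 is the only part of the instance that varies.
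\end{theorem}

The proofs use three constructions. Construction~\ref{c:up} turns a profile into a VASS, Construction~\ref{c:down} goes the other way, and Construction~\ref{c:three} deals with three players.

\subsection{Vector addition systems}

A \emph{$d$-VASS} $\VV$ is a finite directed graph whose edges carry \emph{effects} in $\ZZ^d$. A configuration is a pair $(s,v)$ of a state and a vector of $\NN^d$. An edge from $s$ to $s'$ with effect $w$ gives a step $(s,v)\to(s',v+w)$, provided that $v+w\ge0$. Our VASS have distinguished states $\ini\ne\fin$. \emph{Reachability} asks whether $(\ini,v)\to^*(\fin,v')$. By adding two states, one may assume that $v=v'=0$. We use the following published results.

\begin{enumerate}
\item[(V1)] Reachability is $\ack$-complete~\cite{LS,CO21,Leroux}. It is $\tower$-hard in dimension~8~\cite{CO22} and $\mathbf F_k$-hard in dimension $2k+3$ for $k\ge3$~\cite{CJLLO}. In dimension $d\ge3$ it is in $\mathbf F_d$~\cite{FYZ}.
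\item[(V2)] In dimension at most 2, reachability with unary numbers is in $\mathsf{NL}$~\cite{BEFGHLMT}, and the set of configurations reachable from a given one is effectively semilinear~\cite{HP}.
\item[(V3)] There is a constant $C$ with the following property~\cite{Rackoff,RY,Habermehl}. Consider a $d$-VASS with $r$ states and effects in $[-W,W]^d$, where $d,W\ge1$, and a set $F$ of states. Any configuration that has an infinite run visiting $F$ infinitely often also has a run of the form $\cdots\to^*(f,v)\to^+(f,v')$, with $f\in F$ and $v'\ge v$, of length at most $(rW+2)^{2^{Cd^2}}$.
\end{enumerate}

We call a run as in (V3) a \emph{lasso}. Its last part can be repeated forever. Note that the bound on its length does not depend on the starting configuration.

\subsection{Checking subgame perfection by reachability}

Fix a game and a finite memory profile $\sigma$. Let $d$ be the number of batteries, adding a dummy one if there is none. In this subsection, $e$ and $\E(h)$ are restricted to these $d$ coordinates. Let $W\ge1$ bound the absolute cost of a round for every player. Let $M=\prod_iM_i$, and let $\rho_m$ be the infinite word that $\sigma$ produces from the memory state $m\in M$.

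Take nondeterministic B\"uchi automata $\Aut_i^+$ for $\phi_i$ and $\Aut_i^-$ for $\neg\phi_i$, each with one initial state. They have exponential size and can be explored in polynomial space~\cite{VW}. We add rejecting sinks, so that every word has a run.

A \emph{context} is a tuple $\kappa=(i,m,s^+,s^-)$ of a player, a memory state and states of $\Aut_i^+$ and $\Aut_i^-$. A history $h$ \emph{reaches} $\kappa$ if $m$ is the memory after $h$ and the two automata have runs on $h$ ending in $s^+$ and $s^-$. For $v\in\NN^d$ we define two predicates.
\begin{itemize}
\item $\Gain(\kappa,v)$: some infinite word, in which the players other than $i$ follow $\sigma$ from $m$, is accepted from $s^+$ and is feasible from $v$.
\item $\Loss(\kappa,v)$: the word $\rho_m$ is accepted from $s^-$, or it is not feasible from $v$.
\end{itemize}
The words in which the other players follow $\sigma$ are exactly the continuations that player $i$ can produce. Hence
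\begin{equation}\label{eq:wit}
\begin{gathered}
\text{$h$ is a witness iff $h$ is feasible and reaches a context $\kappa$}\\
\text{such that $\Gain(\kappa,\E(h))$ and $\Loss(\kappa,\E(h))$ hold.}
\end{gathered}
\end{equation}

\begin{lemma}\label{l:cut}
One can compute a number $K$, independent of $e$, such that $\Gain(\kappa,v)$, $\Loss(\kappa,v)$ and the feasibility of $\rho_m$ from $v$ depend on $v$ only through the componentwise minimum $\min(v,K)$. The number $\log K$ is at most $2^{Cd^2}$ times a polynomial in the input size. For $v\in[0,K]^d$, the three properties can be decided in space polynomial in $\log K$ and the input size.
\end{lemma}

\begin{proof}
Form the product of $\Aut_i^+$ with the strategies of the other players, as in~\cite[Construction~2]{OT}, and take the negated costs as effects. This is a $d$-VASS with exponentially many states, and $\Gain(\kappa,v)$ says that it has an accepting infinite run from the corresponding configuration. Let $\ell$ be the largest bound given by (V3) for these VASS, and put $K=W\max(\ell,|M|)$.

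A counter of value $K$ cannot become negative within $\ell$ steps. So a lasso of length at most $\ell$ that can be run from $v$ can also be run from $\min(v,K)$. Conversely, $\Gain$ is monotone in $v$.

Next, write $\rho_m=\alpha\beta^\omega$ with $|\alpha\beta|\le|M|$. This word is feasible from $v$ iff $\alpha\beta$ is feasible from $v$ and $\beta$ has nonpositive total cost for every player. This depends only on $\min(v,K)$, and therefore so does $\Loss$.

To decide $\Gain$, guess the lasso step by step. To decide the other two properties, simulate $\sigma$ from $m$ and search its product with $\Aut_i^-$ for an accepting cycle. Savitch's theorem gives the space bound.
\end{proof}

\begin{remark}\label{rem:nash}
Applying~\eqref{eq:wit} and Lemma~\ref{l:cut} to $h=\epsilon$ verifies Nash equilibria in exponential space, and in polynomial space for fixed $d$. It also shows that being a Nash equilibrium depends on $e$ only through $\min(e,K)$.
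\end{remark}

\begin{cons}\label{c:up}
The states of the $d$-VASS $\VV[\sigma]$ are $\ini$, $\fin$, the contexts, and the vectors $u\in\{0,\dots,K\}^d$. It has the following edges.
\begin{itemize}
\item An edge of effect $0$ leads from $\ini$ to each context reached by $\epsilon$.
\item For each valuation $a$, edges lead from $(i,m,s^+,s^-)$ to the contexts obtained by updating $m$ with $a$ and taking an $a$-transition in both automata. Their effect is the negated cost vector of $a$.
\item An edge of effect $-u$ leads from $\kappa$ to $u$ whenever $\Gain(\kappa,u)$ and $\Loss(\kappa,u)$ hold.
\item The state $u$ has a loop that decrements counter $j$, for each $j$ with $u_j=K$. It also has an edge of effect $0$ to $\fin$.
\end{itemize}
\end{cons}

\begin{proposition}\label{p:up}
There is a witness against $\sigma$ under the endowment $e$ iff $(\ini,e)\to^*(\fin,0)$ in $\VV[\sigma]$. This VASS does not depend on $e$. It can be output, with unary effects, using exponential work space, and using polynomial work space when $d$ is fixed.
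\end{proposition}

\begin{proof}
We have $(\ini,e)\to^*(\kappa,v)$ iff some feasible history $h$ reaches $\kappa$ with $\E(h)=v$. Subtracting $u$ and then using the loops at $u$ can bring $v$ to $0$ iff $\min(v,K)=u$. The claims now follow from~\eqref{eq:wit} and Lemma~\ref{l:cut}.
\end{proof}

\subsection{Encoding reachability in a single strategy}

Let $\VV$ be an $n$-VASS with effects in $\{-1,0,1\}^n$. The vectors from which its first counter can be \emph{exhausted} form the set
\[
\Exh(\VV)=\{v\in\NN^n\mid (\ini,v)\to^*(\fin,v')\text{ for some $v'$ with }v'_1=0\}.
\]

\begin{cons}\label{c:down}
We encode an effect $w$ by two rounds of $\BB_n$. Player $j$ earns twice if $w_j=1$, earns and then spends if $w_j=0$, and spends twice if $w_j=-1$. Let $L$ be the set of encodings of the paths from $\ini$ to $\fin$ in the graph of $\VV$, regardless of counter values. In the profile $\sigma[\VV]$, player~1 spends after the histories of $L$ and earns after all other histories. The other players always earn.
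\end{cons}

The language $L$ is regular. The subset construction gives a finite memory strategy for player~1 in exponential time.

\begin{lemma}\label{l:down}
Under every endowment $e$, the profile $\sigma[\VV]$ is a Nash equilibrium of $\BB_n$. It fails to be subgame perfect iff $e(1)$ is even and $\lfloor e/2\rfloor\in\Exh(\VV)$.
\end{lemma}

\begin{proof}
Let $h$ be a feasible history and let the players follow $\sigma[\VV]$ after $h$. Only player~1 ever spends. All words of $L$ have even length, so she never spends in two consecutive rounds of the continuation. Her level therefore never drops below $\E_1(h)-1$, and it drops below $\E_1(h)$ only if $h\in L$. Hence the play is infeasible iff
\begin{equation}\label{eq:broke}
h\in L\quad\text{and}\quad\E_1(h)=0.
\end{equation}
If~\eqref{eq:broke} fails, all payoffs are $1$ and $h$ is not a witness. If it holds, player~1 raises her payoff from $0$ to $1$ by always earning. So the witnesses are exactly the feasible histories that satisfy~\eqref{eq:broke}. Since $\epsilon\notin L$, the profile is a Nash equilibrium.

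Now let $h$ encode a path with effects $w^1,\dots,w^k$. After $2t$ rounds the levels are $e+2(w^1+\dots+w^t)$. In the middle of a pair of rounds, each level is at least the smaller of its values before and after the pair. Thus $h$ is feasible iff $\lfloor e/2\rfloor+w^1+\dots+w^t\ge0$ for all $t$, that is, iff the path is a run from $\lfloor e/2\rfloor$. Finally, $\E_1(h)=0$ iff $e(1)$ is even and this run ends with its first counter at $0$.
\end{proof}

\begin{proposition}\label{p:down}
From a $d$-VASS $\mathcal U$ one can compute, in elementary time, a $(d+1)$-VASS $\VV$ such that $(\ini,0)\to^*(\fin,0)$ in $\mathcal U$ iff $\sigma[\VV]$ is not subgame perfect under the zero endowment.
\end{proposition}

\begin{proof}
Replace every effect $w$ by $(\sum_jw_j,\,w)$. Along a run from $0$, the new first counter is the sum of the others. So it never blocks a step, and it is zero iff all counters are. Then split each edge into a path with effects in $\{-1,0,1\}^{d+1}$ along which every counter moves monotonically. This preserves reachability between the original states. Hence $0\in\Exh(\VV)$ iff $(\ini,0)\to^*(\fin,0)$ in $\mathcal U$, and Lemma~\ref{l:down} applies.
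\end{proof}

\subsection{Three players}

With few players we place the control in the objective, where it is exponentially more succinct. We reduce from succinct 3SAT, which is $\mathsf{NEXPTIME}$-complete~\cite{PY}. An instance $w$ is a circuit describing a 3-CNF formula with at most exponentially many variables and clauses. Let $r$ be the number of clauses, and let $\pi_j$ be the $j$-th prime.

Consider the following nondeterministic machine $T$ with input $w$. It emits updates to three counters $z,x,y$, which it cannot read.
\begin{enumerate}
\item Repeat any number $X$ of times: increment $x$ once and increment $z$ exactly $r$ times.
\item For $k=1,\dots,r$, do the following.
\begin{enumerate}
\item Choose a literal of the $k$-th clause. Let $j$ be the index of its variable.
\item Repeat any number $b_k$ of times: decrement $z$ and move one unit from $x$ to $y$ if $k$ is odd, or from $y$ to $x$ if $k$ is even.
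\item If the literal is positive, reject unless $\pi_j$ divides $b_k$. If it is negative, reject if $\pi_j$ divides $b_k$.
\end{enumerate}
\item Accept.
\end{enumerate}
The machine does not store $X$, and it stores $b_k$ only modulo $\pi_j$. The prime $\pi_j$ has polynomially many bits and is found by enumeration. So $T$ can be implemented as a fixed one-tape machine that works in polynomial space and whose transitions carry effects in $\{-1,0,1\}^3$.

\begin{lemma}\label{l:sat}
The formula described by $w$ is satisfiable iff $T$ has an accepting computation whose updates, applied from $(0,0,0)$, keep all counters nonnegative and end with $z=0$.
\end{lemma}

\begin{proof}
Throughout step~2 we have $x+y=X$, so nonnegativity gives $b_k\le X$ for all $k$. The final value of $z$ is $rX-\sum_kb_k$. If it is $0$, then $b_k=X$ for all $k$. Making variable $j$ true iff $\pi_j$ divides $X$ then satisfies every chosen literal. Conversely, given a satisfying assignment, let $X$ be the product of the primes of its true variables. Choose a true literal in each clause and take $b_k=X$.
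\end{proof}

\begin{cons}\label{c:three}
The levels of players $1,2,3$ represent $z,x,y$, and the endowment is zero. Each player $i$ has two atoms $p_i$ and $p_i'$. They cost $1$ and $-1$ respectively when true, and $0$ when false. Player~2 also has a free atom $q$, and a fixed number of free atoms that spell one letter per round.

Write a computation of $T$ as $\#C_0\#C_1\cdots\#C_k\#$, where the blocks $\#C_t$ have the same polynomial length $s$. The letter of the scanned cell records the transition about to be taken, or records acceptance. A \emph{transcript} is a history such that
\begin{itemize}
\item its letters spell an accepting computation on $w$;
\item the atoms $p_i,p_i'$ realise the effect of each transition in the round that records it, and are false in all other rounds;
\item $q$ holds in its last round and in no earlier round.
\end{itemize}
The objective $\phi_1$ says that the play begins with a transcript and that $q$ never holds again. The other objectives are $\bot$. In the profile $\sigma$, player~1 makes $p_1$ true iff $q$ held in the previous round. All other atoms are always made false.
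\end{cons}

The formula $\phi_1$ is computed in polynomial time by the method of Sistla and Clarke~\cite{SC}. The conjunct $\neg q\,\mathsf U\,(q\wedge\mathsf{XG}\neg q)$ says that $q$ holds exactly once, so that $\mathsf Fq$ marks the rounds of the transcript. Consecutive configurations are related by
\[
\mathsf G\Bigl(\mathsf X^{s+1}\mathsf Fq\to\bigvee_{(a,b,a',b')\in R}\bigl(a\wedge\mathsf Xb\wedge\mathsf X^2a'\wedge\mathsf X^{s+1}b'\bigr)\Bigr).
\]
Here the fixed relation $R$ lists the letters $b'$ that may replace $b$ between $a$ and $a'$, and an accepting letter has no replacement. Further conjuncts fix the first configuration, place $q$ on a letter $\#$ after an accepting letter, and tie the atoms $p_i,p_i'$ to the letters as long as $\mathsf Fq$ holds.

\begin{proposition}\label{p:three}
The profile of Construction~\ref{c:three} is subgame perfect iff the formula described by $w$ is unsatisfiable.
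\end{proposition}

\begin{proof}
The profile is feasible, since all atoms stay false. Only player~1 can ever gain, and no deviation of hers makes $q$ true. So a witness $h$ must be feasible, begin with a transcript, and contain no later $q$. After such a history, $\phi_1$ holds whatever player~1 does, and she gets payoff~$1$ by keeping her atoms false. Following $\sigma$ also gives her payoff~$1$, unless $h$ is itself a transcript and $\E_1(h)=0$, in which case it gives her $0$. The witnesses are thus the feasible transcripts with $\E_1(h)=0$, and Lemma~\ref{l:sat} applies.
\end{proof}

\subsection{Proofs of Theorems~\ref{th:main} and~\ref{th:few}}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Check that $\sigma$ is feasible using Lemma~\ref{l:cut}, and then solve the reachability instance of Proposition~\ref{p:up}. This is an elementary reduction in which $d$ batteries become $d$ counters, so (V1) gives the upper bounds. The lower bounds follow from (V1) and Proposition~\ref{p:down}. The instances have the stated form by Construction~\ref{c:down} and Lemma~\ref{l:down}.
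\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:few}]
For $d\le2$, feasibility is checked in polynomial space. The unary instance of Proposition~\ref{p:up} has exponential length, and each of its bits can be recomputed in polynomial space. The $\mathsf{NL}$ algorithm of (V2) therefore runs on it in nondeterministic polynomial space, and SPEM is in $\pspace$.

For hardness we use LTL satisfiability, as is done for Nash equilibria in~\cite{GHW}. It is $\pspace$-hard over a fixed set of atoms~\cite{SC}. Given a formula $\psi$, let a single player without costs have the objective $a\wedge\psi$, where $a$ is a fresh atom, and let her make all atoms false. If $\psi$ is satisfiable, then $\epsilon$ is a witness. Otherwise there is no witness.

The claim about three players is Proposition~\ref{p:three}.
\end{proof}

\begin{remark}
Condition~\eqref{eq:broke} is easy to test on a given history. So Theorem~\ref{th:main} implies that no primitive recursive function of the input size bounds the length of a shortest witness, even for Nash equilibria of the plain games.

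The one strategy with memory is necessary. If a feasible profile has only constant strategies, then it prescribes no action of positive cost, and $\Loss(\kappa,v)$ does not depend on $v$. As $\Gain$ is monotone, a witness then exists iff $\VV[\sigma]$ can reach $\fin$ with any counter values. This is a coverability question, which has elementary complexity~\cite{Rackoff}.
\end{remark}

\section{Resource redistributions}\label{sec:redis}

A \emph{redistribution} of $e$ is an endowment with the same total. We first adapt the two problems of~\cite[Sec.~4]{OT}.

\begin{definition}[Construction and elimination]
Given a game and a finite memory profile $\sigma$, \emph{Perfect Construction} asks whether $\sigma$ is subgame perfect under some redistribution. \emph{Perfect Elimination} asks whether it fails to be subgame perfect under some redistribution.
\end{definition}

\begin{theorem}
Perfect Construction and Perfect Elimination are $\ack$-complete.
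\end{theorem}

\begin{proof}
For membership, solve SPEM for each of the exponentially many redistributions. For hardness, use Theorem~\ref{th:main} and the fact that the zero endowment is its own only redistribution.
\end{proof}

In~\cite[Prop.~17]{OT}, elimination of a Nash equilibrium is tested on the redistributions that give everything to one player. This test fails for subgame perfection. If $\VV$ has a single edge, from $\ini$ to $\fin$ with effect $(-1,-1)$, then $(2,2)$ is the only endowment of total $4$ that eliminates $\sigma[\VV]$.

We now let the authority choose the total as well.

\begin{definition}[Selection]
Given a game without its endowment and two finite memory profiles $\sigma$ and $\sigma'$, \emph{Perfect Selection} asks whether there is an endowment under which $\sigma$ is subgame perfect and $\sigma'$ is not. \emph{Nash Selection} is the same question for Nash equilibria.
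\end{definition}

\begin{theorem}\label{th:sel}
Perfect Selection is complete for the recursively enumerable sets. It is undecidable even in the plain game $\BB_4$ with a fixed profile $\sigma$. It is decidable with at most two batteries. Nash Selection is decidable with any number of batteries.
\end{theorem}

For the lower bound, we build one profile whose subgame perfection forces player~1 to start with quadratically more energy than the others. Exhausting that much energy against the second profile will require a faithful simulation of a counter machine.

We name the four counters $z,x,y,u$, with $z$ first, and put
\[
S=x+y+u,\qquad \Delta=z-S(S-1).
\]
Note that $z=0$ implies $\Delta\le0$. The test below follows the quadratic pairs of~\cite{CO22}.

\begin{cons}\label{c:sel}
Let $\sweep(a,b)$ be a state with a loop that moves one unit from counter $a$ to counter $b$ and decrements $z$. Consecutive pieces are joined by edges of effect $0$. The gadget $\test(x)$ is
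\[
\text{decrement }u;\quad\sweep(y,x);\quad\sweep(u,y);\quad\sweep(y,u);\quad\sweep(x,y).
\]
The gadget $\test(y)$ is obtained by exchanging $x$ and $y$. The gadget $\drain$ may repeatedly move a unit from $x$ or $y$ to $u$, or run $\test(x)$. Between two such operations it may exit to $\fin$.

The VASS $\VV_0$ increments $z$ once and then runs $\drain$.

Let $P$ be a Minsky machine with counters $x$ and $y$. The VASS $\VV_P$ runs $\test(x)$ and $\test(y)$, and then follows the control graph of $P$. An increment takes a unit from $u$, a decrement returns a unit to $u$, and the zero branch of an instruction runs the corresponding test. From the halting state, $\VV_P$ runs $\drain$.
\end{cons}

\begin{lemma}\label{l:test}
The following hold for $\test(x)$, and symmetrically for $\test(y)$.
\begin{enumerate}
\item[(i)] In every run through the gadget, $\Delta$ is at least as large on exit as on entry. If the two values are equal, then $x=0$ on entry, and $x$ and $y$ have the same values on exit as on entry.
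\item[(ii)] Suppose that $x=0$ and $u\ge1$ on entry. Then some run through the gadget either ends with $z=0$ after consuming fewer than $2(S-1)$ units of $z$, or consumes exactly $2(S-1)$ units and preserves $\Delta$, $x$ and $y$. Here $S$ is taken on entry.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x,y,u$ denote the values just after the initial decrement, so that $x+y+u=S-1$. Let the four loops be taken $t_1,\dots,t_4$ times. Nonnegativity gives
\[
t_1\le y,\qquad t_2\le u,\qquad t_3\le y-t_1+t_2,\qquad t_4\le x+t_1.
\]
Their sum $t$ thus satisfies $t\le t_1+2t_2+x+y\le2(S-1)-x$. The gadget lowers $z$ by $t$ and lowers $S(S-1)$ by $2(S-1)$. So $\Delta$ grows by $2(S-1)-t\ge x$. If it does not grow, then $x=0$ and all four inequalities are tight. This means $(t_1,t_2,t_3,t_4)=(y,u,u,y)$, which restores $x$ and $y$. This proves (i). For (ii), use these same numbers of iterations, and skip all remaining iterations if $z$ reaches $0$.
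\end{proof}

\begin{lemma}\label{l:sets}
We have $\Exh(\VV_0)=\{v\in\NN^4\mid\Delta(v)<0\}$. The set $\Exh(\VV_P)$ contains a vector with $\Delta\ge0$ iff $P$ halts from $(0,0)$.
\end{lemma}

\begin{proof}
We first show that $\drain$ can exit with $z=0$ iff $\Delta\le0$ on entry. Necessity follows from Lemma~\ref{l:test}(i), since moving units to $u$ preserves $\Delta$. For sufficiency, move all of $x$ and $y$ to $u$. As long as $0<z\le S(S-1)$ we have $u=S\ge2$, and we apply Lemma~\ref{l:test}(ii). Each application either ends with $z=0$, or lowers $z$ while preserving $\Delta$ and $x=y=0$. The description of $\Exh(\VV_0)$ follows, because the initial increment raises $\Delta$ by one.

Now consider a run of $\VV_P$ that starts with $\Delta\ge0$ and reaches $\fin$ with $z=0$. Tests do not lower $\Delta$, all other operations preserve it, and its final value is at most $0$. So every test preserves $\Delta$. By Lemma~\ref{l:test}(i), the two initial tests ensure that $x=y=0$. Every later zero branch is taken only when its counter is zero, and it leaves $x$ and $y$ unchanged. The run therefore follows the computation of $P$ from $(0,0)$ to the halting state.

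Conversely, suppose that $P$ halts in $k$ steps. Start with $x=y=0$, $u=k+4$ and $z=u(u-1)$. Each initial test and each step of $P$ uses up at most one unit of $u$. So $u\ge2$ holds before each of these operations, and $\Delta=0$ then gives $z\ge2(S-1)$. By Lemma~\ref{l:test}(ii), the whole computation can be simulated with $\Delta=0$ after each operation. Then $\drain$ exhausts $z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sel}]
The problem is recursively enumerable, since we can enumerate the endowments and apply Theorem~\ref{th:main} to each. For hardness, take $\sigma=\sigma[\VV_0]$ and $\sigma'=\sigma[\VV_P]$ in $\BB_4$. By Lemma~\ref{l:down}, an endowment $e$ solves this instance iff $e(1)$ is even and
\[
\lfloor e/2\rfloor\in\Exh(\VV_P)\setminus\Exh(\VV_0).
\]
By Lemma~\ref{l:sets}, such an endowment exists iff $P$ halts from $(0,0)$. This halting problem is complete for the recursively enumerable sets~\cite{Minsky}.

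Suppose that there are at most two batteries. By Proposition~\ref{p:up}, the endowments that admit a witness against $\sigma$ are the vectors reachable at $\ini$ from $(\fin,0)$ in the reverse of $\VV[\sigma]$. This set is effectively semilinear by (V2). So is the set of endowments under which $\sigma$ is feasible, by Lemma~\ref{l:cut}. The same holds for $\sigma'$, and the question becomes a sentence of Presburger arithmetic.

For Nash Selection, let $K$ be the larger of the numbers given by Lemma~\ref{l:cut} for $\sigma$ and $\sigma'$. By Remark~\ref{rem:nash}, it suffices to try the endowments whose entries are at most $K$.
\end{proof}

In particular, no computable function of the two profiles bounds the total that an authority may need in order to solve an instance of Perfect Selection.

\section{Conclusion}

Nash equilibria of iterated electric boolean games can be verified in polynomial space for every fixed number of batteries. For subgame perfection, this bound holds up to two batteries and fails at three, unless $\pspace=\mathsf{NEXPTIME}$. With no bound on the number of batteries, the problem is $\ack$-complete. The hardness needs no temporal objective. It comes from deciding whether a player can be called on to spend when her battery is empty.

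We have not determined the exact complexity for any fixed number of batteries above two. Propositions~\ref{p:up} and~\ref{p:down} place the problem with $d$ batteries between reachability in dimensions $d-1$ and $d$, up to complement and elementary reductions, so progress on those problems carries over. For instance, the $\pspace$ bound announced for dimension three~\cite{threeVASS} gives exponential space for three batteries. We also leave open whether Perfect Selection is decidable with three batteries.

\end{document}
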